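# Sequential Facility Location with Switching Penalties: Nearly Tight Approximation for Class-Structured Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential facility location, the problem of choosing $k$ states of a Markov model to encode sequential data along a likely path. Its published guarantee applies after all log transition probabilities have been shifted to be non-negative. This shift excludes forbidden transitions, and for persistent dynamics it can make every subset look nearly optimal. We instead measure the utility against a baseline path that never switches, so that switching penalties count in full.

We assume non-negative similarities and positive initial and self-transition probabilities. For models whose switching probabilities factor through $R$ given classes of states, we determine the worst-case approximability up to a factor $O(\log 2R)$. We give a randomized polynomial-time algorithm with ratio $\Omega(1/(R\log 2R))$, independent of the budget, the number of states, the sequence lengths and the size of the penalties. We also prove that, for every fixed $R$, any constant ratio above $1/(R+1)$ is NP-hard to achieve, even for a lazy walk around a cycle of $R$ stages. Hence, unless P = NP, general dynamics admit no constant ratio. The standard greedy algorithm can attain less than $4/(k+1)$ of the optimum already for $R=1$.

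## 1. Introduction

Subset selection summarizes a large collection by a few of its members. Facility location is one of its best understood criteria: the greedy algorithm attains a $1-1/e$ fraction of the optimum (Nemhauser et al., 1978), and doing better is NP-hard (Feige, 1998). For video, speech and text, however, the representatives should also follow one another in a plausible order. This requirement couples the selected items and destroys submodularity.

**Sequential Subset Selection:** Elhamifar & De-Paolis-Kaluza (2017) added to facility location the log-probability of the representative sequence under a Markov model. Elhamifar (2019) introduced the cardinality-constrained problem and analyzed the greedy algorithm when the shifted log transition probabilities into each state are nearly equal. Models of procedures are typically far from this regime, since a step persists for a while and most steps cannot follow a given one. With such models, the objective is a reward minus a penalty, and the two may almost cancel. Approximating each of them within a constant factor then says nothing about their difference.

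Several other lines of work are related. Nánási et al. (2012) proved NP-hardness of exact problems that restrict the states of a hidden Markov model. Harshaw et al. (2019) maximize a submodular reward minus a cost of the selected items, with different factors on the two terms. Vocabulary selection for tokenization also chooses $k$ labels with which to segment a sequence. It has been studied through flow relaxations (Tempus et al., 2026) and greedy methods (Baliga et al., 2026), but it has no transition model.

Closest to our analysis are prophet inequalities for paths, whose ratio is inversely proportional to the width of the graph (Cristi & Oren, 2024). They use independence of the values at different vertices. We have no such independence, because selecting a state makes it available at all times at once.

**Paper Contributions:** We analyze the objective with its switching penalties intact, in terms of the number $R$ of switching classes of the dynamics. We show that sampling from a linear relaxation, together with at most $3R$ fixed states, achieves the ratio $\Omega(1/(R\log 2R))$. Small budgets are handled separately. The guarantee allows arbitrary penalties, forbidden transitions and any number of target sequences.

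The analysis handles cancellation by repairing a path so that every step is retained with exactly the same probability, however the failures of the steps are correlated. Rewards and penalties are then scaled by the same factor.

We also prove NP-hardness above $1/(R+1)$ for every $R$. Thus, the dependence on $R$ is optimal up to the logarithm.

## 2. Background Review

In this section, we recall the objective and its existing guarantee, and state the hardness result on which our lower bound rests.

### 2.1. Sequential Facility Location

We are given states $[M]=\{1,\ldots,M\}$ with Markov dynamics $(\pi_0,\pi)$, a target sequence of length $T$, similarities $s_{i,t}\ge0$ and a weight $\beta>0$. Put $q^0_i\triangleq\log\pi_0(i)$ and $q_{i,j}\triangleq\log\pi(j|i)$. The problem is to maximize, over $|\mathcal S|\le k$,

$$
f(\mathcal S)\triangleq\max_{\boldsymbol r\in\mathcal S^T}\ \sum_{t=1}^T s_{r_t,t}+\beta\Big(q^0_{r_1}+\sum_{t=2}^T q_{r_{t-1},r_t}\Big). \tag{1}
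$$

Elhamifar (2019) first adds constants that make $q^0$ and $q$ non-negative. If each column of $q$ is then constant up to factors in $[1-\varepsilon,1+\varepsilon]$, the function is $\varepsilon$-approximately submodular. By Horel & Singer (2016), the greedy algorithm has ratio $1-1/e-O(\varepsilon k)$.

The shift preserves maximizers but changes ratios. Consider the *uniform sticky chain*, with uniform $\pi_0$, $\pi(i|i)=1/2$, and all other transitions equally likely. A switch costs $\Lambda=\beta\log(M-1)$ more than a stay. After the shift, every nonempty set is worth at least $(T-1)\Lambda$. If all similarities are at most $\Lambda/2$ and $T\ge8$, then every nonempty set is a $(1-1/e)$-approximation, regardless of how well it encodes the data.

### 2.2. Label Cover

A Label Cover instance is a biregular bipartite graph $(U,V,E)$ with a map $\psi_{uv}:\Sigma\to\Sigma'$ on each edge. A labeling of $U$ by $\Sigma$ and of $V$ by $\Sigma'$ satisfies the edge $uv$ if $\psi_{uv}$ sends the label of $u$ to the label of $v$.

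**Fact 1** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). *For every $\eta>0$, there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances where some labeling satisfies every edge from instances where no labeling satisfies more than an $\eta$ fraction of the edges.*

## 3. Sequential Facility Location with Switching Classes

In this section, we define the utility and the structure of the dynamics, give the algorithm, and prove its guarantee.

### 3.1. Problem Formulation

Assume $\pi_0(i)>0$ and $\pi(i|i)>0$ for all $i$. Other transition probabilities may be zero. Since (1) can be negative, a ratio requires a baseline. We use a path that earns no similarity and never switches, charged at the smallest initial and self-transition probabilities. Let $q_{\rm stay}\triangleq\min_i q_{i,i}$ and

$$
p^0_i\triangleq\beta\big(q^0_i-\min_j q^0_j\big),\qquad p_{i,j}\triangleq\beta(q_{i,j}-q_{\rm stay}).
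$$

Then $p^0_i\ge0$ and $p_{i,i}\ge0$, while $p_{i,j}$ may be arbitrarily negative or $-\infty$ for $i\neq j$. Define

$$
\phi(\boldsymbol r)\triangleq p^0_{r_1}+\sum_{t=1}^T s_{r_t,t}+\sum_{t=2}^T p_{r_{t-1},r_t},\qquad
F(\mathcal S)\triangleq\max_{\boldsymbol r\in\mathcal S^T}\phi(\boldsymbol r), \tag{2}
$$

with $F(\varnothing)=0$. The function $F$ is non-negative and monotone, and differs from $f$ by a constant on nonempty sets.

As in procedure learning from several videos, we allow $L$ target sequences with utilities $F_1,\ldots,F_L$. They share the dynamics and the selected set. Our problem is

$$
\mathrm{OPT}\triangleq\max_{|\mathcal S|\le k}\ \sum_{\ell=1}^L F_\ell(\mathcal S). \tag{3}
$$

**Remark 1** *The shifted objective of Section 2.1, when it exists, equals $F$ plus a non-negative constant. Every approximation guarantee for $F$ therefore holds for it as well.*

**Definition 1** *The dynamics have $R$ switching classes if there are a surjection $c:[M]\to[R]$, positive numbers $\alpha_i,\gamma_i$ and a non-negative $R\times R$ matrix $Q$ such that*

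$$
\pi(j|i)\ge\alpha_i\,Q_{c(i),c(j)}\,\gamma_j\quad\text{for all } i,j,\ \text{with equality if } i\ne j .
$$

These are class-based transition models (Brown et al., 1992) with arbitrary extra weight on self-transitions. A chain that either stays or redraws its state from a fixed positive distribution has $R=1$. A procedure with $R$ stages, an arbitrary transition graph on the stages, and many candidate exemplars per stage has $R$ classes. Every transition matrix satisfies the definition with $R=M$.

Rescale $Q$ so that the largest $\alpha_i$ and the largest $\gamma_i$ in each class equal 1. Taking logarithms gives

$$
p_{i,j}\ge p^{\rm out}_i+\kappa_{c(i),c(j)}+p^{\rm in}_j,\qquad\text{with equality if } i\ne j, \tag{4}
$$

where $p^{\rm out}_i=\beta\log\alpha_i\le0$, $p^{\rm in}_j=\beta\log\gamma_j\le0$ and $\kappa_{c,c'}=\beta(\log Q_{c,c'}-q_{\rm stay})$. The input consists of the classes and the scores in (2) and (4), each rational or $-\infty$.

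### 3.2. Relaxation and Sampling Algorithm

Let $\lambda_i\triangleq-p^{\rm in}_i-p^{\rm out}_i\ge0$ be the cost of entering and leaving state $i$. From each class, choose a state with $p^{\rm in}_i=0$, a state with $p^{\rm out}_i=0$ and a state with the smallest $\lambda_i$. These at most $3R$ states form the set $\mathcal A$ of *anchors*.

We relax (3) by allowing a random assignment $\boldsymbol r^\ell$ of finite score for each target sequence:

$$
\max\ \sum_{\ell=1}^L\mathbb E\,\phi_\ell(\boldsymbol r^\ell)\quad
\text{s.t.}\quad \Pr[r^\ell_t=i]\le x_i\le1\ \ \forall\,\ell,t,i,\qquad \sum_{i=1}^M x_i\le k. \tag{5}
$$

The objective and constraints depend only on the marginals of single times and of consecutive pairs of times. Such marginals are exactly the unit flows in the Viterbi trellis with the forbidden transitions removed. Hence (5) is a linear program, and its value is at least $\mathrm{OPT}$.

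**Algorithm 1: Sampling with Anchors**

**Input:** Scores, classes and budget $k\ge1$.

1. If $k<13R$, find a closed walk of at most $k$ steps with the largest mean score under $p$, allowing self-transitions. Return the best of its state set and all sets of size at most $\min(k,2)$.
2. Otherwise, solve (5).
3. Form independent sets $\mathcal S_1,\mathcal S_2$, each from $\lceil k/3\rceil$ independent draws. A draw returns state $i$ with probability $x_i/k$, and nothing with the remaining probability.
4. Return $\mathcal S=\mathcal A\cup\mathcal S_1\cup\mathcal S_2$.

The output is feasible, since $3R+2\lceil k/3\rceil\le k$ when $k\ge13R$.

**Computational Complexity.** The linear program has $O(M^2)$ variables per target item. The closed walk in Step 1 and the final assignments are found by dynamic programming. The running time is polynomial in the input size, also when $R$ is part of the input.

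### 3.3. Theoretical Analysis

We first show that the standard greedy algorithm, which repeatedly adds the state with the largest marginal gain, has no constant guarantee even for $R=1$.

**Example 1** *Take $k\ge2$, $T=2k+2$ and the uniform sticky chain with $\Lambda=1$. There are $2k+1$ states, whose nonzero similarities are as follows.*

- *One state has similarity $3/2$ at times $1$ and $k+2$.*
- *For $j\in[k]$, the $j$-th useful state has similarity $2$ at time $j+1$.*
- *For $j\in[k]$, the $j$-th decoy has similarity $1+1/k$ at time $k+2+j$.*

*The greedy algorithm starts with the first state, of value $3$. From then on, a useful state has marginal gain $0$, because collecting its similarity costs either two switches, or one switch and a similarity of $3/2$. A decoy has gain $1/k$. The algorithm thus ends with value below $4$, whereas the useful states together have value $k+1$.*

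**Theorem 1** *Consider (3) with non-negative similarities, positive initial and self-transition probabilities, and $R$ given switching classes. For every $\beta>0$ and every budget $k$, the output of Algorithm 1 satisfies*

$$
\mathbb E\sum_{\ell=1}^L F_\ell(\mathcal S)\ \ge\ \frac{\mathrm{OPT}}{48R\,(12+\ln 2R)} .
$$

The proof uses three lemmas. Fix one target sequence. A *segment* is a pair $e=(i,[a,b])$ of a state and an interval of times, and its class is $c(i)$. Put

$$
\sigma(e)\triangleq\sum_{t=a}^b s_{i,t}+(b-a)p_{i,i},\qquad w(e)\triangleq\sigma(e)-\lambda_i,\qquad d_c\triangleq-\min_{i:\,c(i)=c}\lambda_i .
$$

Notice that $0\le\sigma(e)\le F(\{i\})$. Moreover, one anchor of class $c$ has weight $w\ge d_c$ on every interval.

A *route* is a nonempty sequence of segments with disjoint intervals, listed in time order. Gaps and repeated states are allowed. Its weight is the sum of $w$ over its segments, plus $\kappa_{c,c'}$ for each consecutive pair of segments with classes $c,c'$.

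**Lemma 1** *A route with states in $\mathcal S$ has weight at most $F(\mathcal S)$. Suppose further that $\mathcal A\subseteq\mathcal S$ and $T\ge2$, and write $F=F(\mathcal S)$. Then $\kappa_{c,c'}\le F$ for all $c,c'$, and there are non-increasing functions $A_c,B_c$ on $[T]$ with*

$$
d_c\le A_c\le\min(F,\ d_c+3F),\qquad 0\le B_c\le 2F, \tag{6}
$$

$$
w(i,[a,b])\le A_{c(i)}(a)-B_{c(i)}(b)\qquad\text{for } i\in\mathcal S,\ a\le b, \tag{7}
$$

$$
\kappa_{c,c'}+A_{c'}(a)\le B_c(b)\qquad\text{for } a>b. \tag{8}
$$

*Proof.* Extend the intervals of a route until they partition $[T]$. This does not decrease any $\sigma$. By (4) and $p^{\rm in},p^{\rm out}\le0$, the resulting assignment scores at least the weight of the route.

Next, take anchors $i$ of class $c$ and $j$ of class $c'$ with $p^{\rm out}_i=p^{\rm in}_j=0$. The assignment $(i,j,\ldots,j)$ shows that $\kappa_{c,c'}\le F$.

Let $A_c(t)$ be the largest weight of a route within $[t,T]$ that has states in $\mathcal S$ and begins with class $c$. Let $B_c(T)=0$ and, for $t<T$,

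$$
B_c(t)=\max\Big(0,\ \max_{c'}\big[\kappa_{c,c'}+A_{c'}(t+1)\big]\Big).
$$

Both functions are non-increasing, which gives (8). We also have $d_c\le A_c\le F$, and hence $0\le B_c\le2F$.

Finally, $A_c(t)$ is the maximum of $w(i,[a,b])+B_c(b)$ over states $i\in\mathcal S$ of class $c$ and times $t\le a\le b$. This gives (7). Since $w(i,[a,b])\le F+d_c$, it also gives $A_c\le d_c+3F$. ∎

We next record the properties of the sample. Let $\rho_i\triangleq\Pr[i\in\mathcal S_2]$. For $i\ne j$,

$$
\rho_i\ge1-e^{-x_i/3}\ge x_i/4,\qquad \Pr[i,j\in\mathcal S_2]\le\rho_i\rho_j . \tag{9}
$$

The last inequality holds because a draw misses both states with probability $1-(x_i+x_j)/k\le(1-x_i/k)(1-x_j/k)$.

**Lemma 2** *If $0\le\xi_i\le x_i$ and $h_i\ge0$ for all $i$, then, with $\max\varnothing=0$,*

$$
\sum_i\xi_ih_i\le\Big(4+\sum_i\xi_i\Big)\,\mathbb E\max_{i\in\mathcal S_2}h_i .
$$

*Proof.* Delete members of $\mathcal S_2$ independently, so that state $i$ remains with overall probability $\xi_i/4$. Given that $i$ remains, the expected number of other remaining states is at most $\sum_j\xi_j/4$, by (9). The maximum of $h$ is at least its average over the remaining states. By Jensen's inequality, this average has expectation at least $\sum_i(\xi_i/4)h_i\big/\big(1+\sum_j\xi_j/4\big)$. ∎

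The third lemma removes the failed steps of a walk on the classes by skipping whole loops. Thinning to an exact probability is a standard device in online contention resolution (Alaei, 2014). Here it applies to failures with arbitrary dependence.

**Lemma 3** *Let $c_1,\ldots,c_{n+1}\in[R]$, and let $E_1,\ldots,E_n$ be events, each of probability at least $1-1/(2R)$. There is a random set $J\subseteq[n]$, determined by these events and by independent coins, such that*

1. *$\Pr[j\in J]=1/2$ for every $j$;*
2. *$E_j$ holds whenever $j\in J$;*
3. *$c_{j'}=c_{j+1}$ whenever $j<j'$ are consecutive members of $J$.*

*Proof.* We move a token $Z\in[R]$ and maintain that, just before step $j$,

$$
\Pr[Z=c]=\frac1{2R}+\frac12\,\mathbf 1[c=c_j]\qquad\text{for every } c .
$$

Draw the initial token from this distribution for $j=1$. At step $j$, the event $\{Z=c_j\}\cap E_j$ has some probability $\tau_j\ge1/2$. When it occurs, toss a coin with success probability $1/(2\tau_j)$. On success, put $j$ in $J$ and move the token to $c_{j+1}$. In all other cases, leave the token in place.

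Probability mass exactly $1/2$ moves from $c_j$ to $c_{j+1}$. This preserves the invariant and proves the first two claims. The third holds because the token does not move between consecutive members of $J$. ∎

*Proof of Theorem 1.* Suppose first that $k<13R$. Let $\mathcal S^*$ be optimal, and consider its best assignment for one target sequence. The initial score and the similarities total at most $\sum_{i\in\mathcal S^*}F(\{i\})$. The transitions decompose into simple cycles of length at most $k$ and a simple path of at most $k-1$ steps.

Let $\mathcal C$ be the state set of the closed walk in Step 1, and let $\bar p\ge0$ be its mean score. The cycles total at most $(T-1)\bar p$. This is at most $F(\mathcal C)$, as one sees by following the closed walk from a uniformly random position. Each step of the simple path scores at most $F(\mathcal P)$, where $\mathcal P$ is a pair of distinct states maximizing $p_{i,j}$.

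Neither $\mathcal C$ nor $\mathcal P$ depends on the target sequence. Summing over the sequences shows that $\mathrm{OPT}$ is at most $2k<26R$ times the value returned.

Now let $k\ge13R$, and put

$$
H\triangleq3\ln2R,\qquad G\triangleq H+36 .
$$

Fix one target sequence. Let $\boldsymbol r$ be its random assignment in (5), independent of the samples, and let $\bar F\triangleq\mathbb EF(\mathcal S)$. We prove

$$
\mathbb E\,\phi(\boldsymbol r)\le16RG\,\bar F, \tag{10}
$$

which gives the theorem on summing over the sequences. For $T=1$, (10) follows from Lemma 2, so assume $T\ge2$.

**Step 1: Inner runs.** Split $\boldsymbol r$ into its maximal constant runs $e_1,\ldots,e_n$, viewed as segments. Let $c_j$ be the class of $e_j$, and let $\kappa_j=\kappa_{c_j,c_{j+1}}$, which is finite. Call $e_2,\ldots,e_{n-1}$ the *inner* runs. By (4), and since $\kappa_1\le\bar F$ by Lemma 1,

$$
\phi(\boldsymbol r)\le F(\{r_1\})+F(\{r_T\})+\bar F+\sum_{j=2}^{n-1}\big(w(e_j)+\kappa_j\big).
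$$

Lemma 2 with $\xi_i=\Pr[r_1=i]$ and $h_i=F(\{i\})$ gives $\mathbb EF(\{r_1\})\le5\bar F$, and the same holds for $r_T$. Let $y_e$ be the probability that $e$ is an inner run. Then

$$
\mathbb E\,\phi(\boldsymbol r)\le11\bar F+\sum_ey_ew(e)+\mathbb E\sum_{j=2}^{n-1}\kappa_j . \tag{11}
$$

We call $y_e$ the *mass* of $e$. The segments containing a given time have total mass at most $1$, and those with state $i$ have total mass at most $x_i$.

**Step 2: Blocks and thresholds.** For each class $c$ separately, cut $[T]$ into blocks from left to right. Close a block as soon as the class-$c$ segments starting in it have mass at least $G$.

For a block $g$ of class $c$, let $I_g=[a_g,b_g]$ be its interval. Write $e\in g$ if $e$ has class $c$, has positive mass and starts in $I_g$. Let $m_g=\sum_{e\in g}y_e$. Then $m_g\le G+1$ for every block, and $m_g\ge G$ except possibly for the last block of each class.

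Let $\theta_g$ be the largest $\theta\ge d_c$ for which the class-$c$ states with $w(i,I_g)\ge\theta$ satisfy $\sum x_i\ge H$. If there is no such $\theta$, put $\theta_g=d_c$. In both cases,

$$
\sum_{i:\ c(i)=c,\ w(i,I_g)>\theta_g}x_i<H. \tag{12}
$$

Let $E_g$ be the event that some class-$c$ state $i\in\mathcal A\cup\mathcal S_1$ has $w(i,I_g)\ge\theta_g$. If $\theta_g=d_c$, an anchor makes $E_g$ certain. Otherwise, $E_g$ fails with probability at most $e^{-H/3}=1/(2R)$.

**Step 3: Weight above the threshold.** Call $e\in g$ *short* if it ends by time $b_g$, and *long* otherwise. For the analysis only, given $\mathcal S_2$, mark each long segment $e$ with state $i\in\mathcal S_2$ independently with probability $y_e/(16\rho_i)$. Thus $e$ is marked with overall probability $y_e/16$.

A marked segment $e\in g$ is *isolated* if no other marked segment of its class contains $b_g$. Every long $e\in g$ contains $b_g$, so a block has at most one isolated segment.

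Condition on $e$ being marked. By (9), the expected number of other marked segments containing $b_g$ is at most $1/4$ from the state of $e$, and at most $1/16$ from the other states. Hence $e$ is isolated with overall probability at least $y_e/32$.

Let $Y_g$ be the largest of the following numbers:

- the threshold $\theta_g$;
- the weights $w(i,I_g)$ of the class-$c$ states $i\in\mathcal S_2$;
- the weight of the isolated segment of $g$, if there is one.

The variables $Y_g$ are independent of $\mathcal S_1$. Since $\theta_g\ge d_c$, they satisfy $0\le Y_g-\theta_g\le F(\mathcal S)$. The bound on isolation gives

$$
\sum_{e\in g\text{ long}}y_e\big(w(e)-\theta_g\big)\le32\,\mathbb E[Y_g-\theta_g]. \tag{13}
$$

Now consider the short segments $e\in g$ with a given state $i$. Let $\mu_i$ be their total mass, and let $\xi_i=\min(\mu_i,x_i)$. Each non-negative term of $\sigma(i,I_g)$ occurs in such segments of total mass at most $\xi_i$. Since $\lambda_i+\theta_g\ge0$, the sum of $y_e(w(e)-\theta_g)$ over these segments is at most

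$$
\xi_i\,\sigma(i,I_g)-\mu_i(\lambda_i+\theta_g)\ \le\ \xi_i\big(w(i,I_g)-\theta_g\big).
$$

Apply Lemma 2 to the states for which the last expression is positive. By (12),

$$
\sum_{e\in g\text{ short}}y_e\big(w(e)-\theta_g\big)\le(4+H)\,\mathbb E[Y_g-\theta_g]. \tag{14}
$$

Adding (13) and (14) gives $\sum_{e\in g}y_ew(e)\le m_g\theta_g+G\,\mathbb E[Y_g-\theta_g]$. The right side is at most $m_g\mathbb EY_g$ if $m_g\ge G$, and at most $m_g\mathbb EY_g+G\bar F$ in any case. Therefore,

$$
\sum_ey_ew(e)\le\sum_gm_g\,\mathbb EY_g+RG\bar F. \tag{15}
$$

**Step 4: Variation of the potentials.** Take $A_c,B_c$ from Lemma 1 for the random set $\mathcal S$. Let $b_g^+$ be the end of the isolated segment of $g$, or $b_g$ if there is none. Define

$$
D_g\triangleq\big[A_c(a_g)-A_c(b_g)\big]+\big[B_c(a_g)-B_c(b_g)\big]+\big[B_c(b_g)-B_c(b_g^+)\big]\ \ge0 .
$$

Within a class, the intervals $[a_g,b_g]$ are disjoint. So are the intervals $[b_g,b_g^+]$ of the blocks that have an isolated segment. Indeed, if a later block $g'$ has an isolated segment, then no marked segment of $g$ reaches $b_{g'}$. By monotonicity and (6), the three brackets sum over a class to at most $3F(\mathcal S)$, $2F(\mathcal S)$ and $2F(\mathcal S)$. Thus,

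$$
\sum_gD_g\le7R\,F(\mathcal S). \tag{16}
$$

On the event $E_g$, (7) and monotonicity give $Y_g\le A_c(a_g)-B_c(b_g^+)$. Hence every $(i,[a,b])\in g$, whether or not $i$ was selected, satisfies

$$
A_c(a)-B_c(b)\ \ge\ A_c(b_g)-B_c(a_g)\ \ge\ Y_g-D_g\qquad\text{on } E_g. \tag{17}
$$

**Step 5: Repairing the path.** Fix a value of $\boldsymbol r$. Let its inner run $e_j$ have interval $[a_j,b_j]$ and belong to block $g(j)$. Apply Lemma 3 to the classes $c_2,\ldots,c_n$ and the events $E_{g(2)},\ldots,E_{g(n-1)}$. We obtain a set $J\subseteq\{2,\ldots,n-1\}$ that is independent of the variables $Y_g$.

If $j<j'$ are consecutive in $J$, then $c_{j'}=c_{j+1}$ and $a_{j'}>b_j$. By (8), $\kappa_j-B_{c_j}(b_j)\le-A_{c_{j'}}(a_{j'})$. For the last member of $J$, we have $\kappa_j-B_{c_j}(b_j)\le F(\mathcal S)$. The following sum therefore telescopes:

$$
\sum_{j\in J}\big(A_{c_j}(a_j)-B_{c_j}(b_j)+\kappa_j\big)\le2F(\mathcal S).
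$$

The event $E_{g(j)}$ holds for each $j\in J$, so (17) gives

$$
\sum_{j\in J}\big(Y_{g(j)}+\kappa_j\big)\le2F(\mathcal S)+\sum_{j=2}^{n-1}D_{g(j)} .
$$

The left side has expectation exactly $\frac12\sum_{j=2}^{n-1}(\mathbb EY_{g(j)}+\kappa_j)$, whatever the signs of its terms. Now average over $\boldsymbol r$. The expected number of inner runs in block $g$ is $m_g\le G+1$, so (16) yields

$$
\sum_gm_g\,\mathbb EY_g+\mathbb E\sum_{j=2}^{n-1}\kappa_j\le4\bar F+14R(G+1)\bar F. \tag{18}
$$

Combining (11), (15) and (18), we get $\mathbb E\,\phi(\boldsymbol r)\le(15+14R+15RG)\bar F$. Since $G\ge29$, this proves (10). ∎

**Remark 2** *The proof does not use that the rows of $\pi$ sum to one. For arbitrary dynamics, we may thus run Algorithm 1 on any matrix $\pi'\le\pi$ that has the same diagonal and $R$ switching classes. The expected utility of the output under $\pi$ is then at least the optimum under $\pi'$ divided by $48R(12+\ln2R)$.*

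## 4. Hardness of Approximation

In this section, we show that the loss must grow at least linearly in $R$. The *lazy $R$-cycle* has $R$ classes of equal size, indexed modulo $R$, and a uniform initial distribution. It stays in place with probability $1/2$, and otherwise moves to a uniformly random other state in the next class. It models a procedure whose $R$ stages are repeated in order. For $R=1$, it is the uniform sticky chain.

**Theorem 2** *For every fixed $R\ge1$ and $\epsilon>0$, it is NP-hard to approximate (3) within the ratio $1/(R+1)+\epsilon$, even for one target sequence and dynamics given by the lazy $R$-cycle.*

As in Feige (1998), a test compares the labels of many neighbors of one vertex. We arrange that agreeing labels place the stages one after another in time, while disagreeing labels scatter them at random. In the second case, a path waits about $R$ time units for each stage, which itself lasts one unit.

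*Proof.* Fix an integer $n\ge2$ and put $\delta=1/n$. Let $d\ge2R/\delta$ be a multiple of $R$ that is sufficiently large in terms of $R$ and $\delta$. Put $D=4n$ and $\Lambda=2d+1$. Take a Label Cover instance from Fact 1 with $\eta=\delta^3/d^4$.

**Construction.** The states are the tuples $(h,j,u,a)$ with $h\in[D]$, $0\le j<d$, $u\in U$ and $a\in\Sigma$. The class of a state is $j\bmod R$, and the budget is $k=Dd|U|$. Choose $\beta$ so that an allowed switch has score $-\Lambda$. Initial states and stays have score $0$.

A *test* consists of a vertex $v\in V$, neighbors $u_0,\ldots,u_{d-1}$ of $v$ with repetitions allowed, and a function $\omega:\Sigma'\to\{0,\ldots,dn-1\}$. For each test, the target sequence has $D$ consecutive *windows*, indexed in order by $h\in[D]$. Each window has local times $0,\ldots,(d+1)n-1$. Let $N\ge D$ be the total number of windows. The construction has polynomial size.

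In window $h$ of a test, each state $(h,j,u_j,a)$ has the *slot* $[\tau,\tau+n-1]$, where

$$
\tau=\big(\omega(\psi_{u_jv}(a))+jn\big)\bmod dn .
$$

A state has similarity $d+1$ at each of the two endpoints of each of its slots, and $0$ elsewhere. A whole slot thus earns $\Lambda+1$. Two slots of the same state lie at least $D$ windows apart.

**Completeness.** Suppose a labeling satisfies every edge. Select all states $(h,j,u,a)$ for which $a$ is the label of $u$. In each window, the $d$ selected states with a slot have the same projected label. Their slots are therefore disjoint, and in time order their classes advance by one modulo $R$.

Discard fewer than $R$ initial slots of each window, so that the cyclic order of classes continues from the previous window. The remaining slots form a route in which each slot contributes at least $1$. By Lemma 1,

$$
\mathrm{OPT}\ge N(d-R)\ge(1-\delta)Nd. \tag{19}
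$$

**Soundness.** Suppose no labeling satisfies more than an $\eta$ fraction of the edges, and fix a nonempty $\mathcal S$ with $|\mathcal S|\le k$. A *chain* in a window is a sequence of disjoint slots of states in $\mathcal S$, in time order, whose classes advance by one. Let $X_W\le d$ be the largest length of a chain in window $W$. We first show that

$$
F(\mathcal S)\le2\delta Nd+\sum_WX_W. \tag{20}
$$

Take an optimal assignment and charge $\Lambda$ to each of its maximal runs. This overcharges the first run by $\Lambda\le\delta Nd$.

For each run, keep only the similarity from the first slot of its state that it meets. Each further slot that it meets requires it to cross at least $D$ more window boundaries. There are thus at most $N/D$ further slots in total, and they are worth at most $(2d+2)N/D\le\delta Nd$.

Call a run *complete* if it contains its whole kept slot. A complete run now contributes $1$, and any other run contributes at most $d+1-\Lambda=-d$.

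The complete runs with kept slot in $W$ split into maximal stretches of consecutive runs, and each stretch gives a chain. The first stretch contributes at most $X_W$. Each later stretch contributes at most $d$ and is immediately preceded by a run lying inside $W$. By maximality, that run is not complete, so it cancels the contribution of the stretch. This proves (20).

Next, choose a window uniformly at random. Then $h$, $v$ and $\omega$ are independent and uniform, and the $u_j$ are independent uniform neighbors of $v$. Define

$$
L_j=\{a:(h,j,u_j,a)\in\mathcal S\},\qquad P_j=\psi_{u_jv}(L_j),\qquad m=\sum_j|L_j| .
$$

By biregularity, $\mathbb Em=|\mathcal S|/(D|U|)\le d$. Call the window *good* if $m\le d/\delta$ and the sets $P_j$ are pairwise disjoint. This property does not depend on $\omega$.

Markov's inequality gives $\Pr[m>d/\delta]\le\delta$. To bound the probability of an intersection, fix $h$ and $j\ne j'$, and consider the following random labeling, with arbitrary labels when a list is empty.

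- Label each $u$ by a uniform $a$ with $(h,j,u,a)\in\mathcal S$.
- For each $v$, choose a uniform neighbor $u'$ and a uniform $a'$ with $(h,j',u',a')\in\mathcal S$. Label $v$ by $\psi_{u'v}(a')$.

The expected fraction of satisfied edges is at least

$$
(\delta/d)^2\,\Pr\big[m\le d/\delta,\ P_j\cap P_{j'}\ne\varnothing\ \big|\ h\big],
$$

and it is at most $\eta$. A union bound over the pairs $j,j'$ shows that a window is good with probability at least $1-2\delta$.

Fix $h,v,u_0,\ldots,u_{d-1}$ for which the window is good, and leave $\omega$ random. Each pair $(j,b)$ with $b\in P_j$ determines one slot. The labels $b$ are all distinct, so the starts of these slots are independent and uniform. Write each start as $\lfloor n\zeta\rfloor$, with $\zeta$ uniform on $[0,d)$. Along a chain, consecutive values of $\zeta$ increase by more than $1-\delta$.

Let $m_c$ be the number of these points in class $c$. Put $\nu_c=m_c/d+\delta/R$ and $\nu=\sum_c\nu_c\le m/d+\delta$. Take independent Poisson processes on $[0,\infty)$ with rates $\nu_c$. By Chebyshev's inequality, the probability that some process $c$ has fewer than $m_c$ points in $[0,d)$ is at most $\nu R^2/(\delta^2d)$. This is at most $\delta$ for large $d$, since $\nu\le1/\delta+\delta$. Outside this event, we may realize the values $\zeta$ as random subsets of the Poisson points.

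Consider a walker that starts at time $0$ and waits for a point of class $0$. It pauses for time $1-\delta$, waits for a point of class $1$, pauses again, and continues cyclically. By induction, its $i$-th point is no later than the $i$-th point of any chain that begins in class $0$. Its laps through the $R$ classes have independent and identically distributed durations, with mean

$$
\bar\tau=\sum_c\Big(\frac1{\nu_c}+1-\delta\Big)\ \ge\ (1-\delta)\,R\,\frac{R+\nu}{\nu}.
$$

Let $Z$ be the index of the first lap that ends after time $d$. By memorylessness, the expected remainder of this lap at time $d$ is at most $\bar\tau$. Wald's identity gives $\mathbb EZ\le d/\bar\tau+1$.

Removing fewer than $R$ initial slots from a chain leaves it empty or beginning in class $0$. Hence $X_W\le R+RZ$ outside the exceptional event, and

$$
\mathbb E_\omega X_W\ \le\ \delta d+2R+\frac{d}{1-\delta}\cdot\frac{\nu}{R+\nu}\ \le\ \frac{d+Rm}{(R+1)^2}+5\delta d .
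$$

The last step uses $2R\le\delta d$, $1/(1-\delta)\le1+2\delta$ and $\nu/(R+\nu)\le(1+R\nu)/(R+1)^2$. The third inequality is equivalent to $R(\nu-1)^2\ge0$.

Averaging over all windows, with $\mathbb Em\le d$, gives $\mathbb EX_W\le d/(R+1)+7\delta d$. By (20),

$$
\mathrm{OPT}\le\Big(\frac1{R+1}+9\delta\Big)Nd .
$$

Comparing this with (19) and taking $\delta$ small proves the theorem. ∎

**Corollary 1** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For fixed $R$, let $\alpha(R)$ be the supremum of the ratios achievable in randomized polynomial time on all instances covered by Theorem 1. Then*

$$
\frac1{48R(12+\ln2R)}\ \le\ \alpha(R)\ \le\ \frac1{R+1}.
$$

*In particular, (3) has no constant-factor approximation when the number of classes is unrestricted.*

**Remark 3** *For $R=1$, the upper bound is $1/2<1-1/e$. A single uniform switching penalty therefore already makes the problem harder to approximate than ordinary facility location.*

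## 5. Conclusions

We studied sequential facility location with its switching penalties counted in full. For dynamics with $R$ switching classes and positive initial and self-transition probabilities, we showed that the best worst-case ratio is $1/R$ up to a logarithmic factor, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A bounded number of classes gives a constant ratio at every scale of the penalties and with forbidden transitions, although the standard greedy algorithm fails there.

We have not optimized the constant in Theorem 1, and we have not closed the logarithmic gap. The logarithm enters only through the failure probability $1/(2R)$ required by Lemma 3. Whether it can be removed remains open.
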